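# EXACT CONTROLLABILITY OF THE BACKWARD FRACTIONAL FEYNMAN-KAC EQUATION UNDER A GEOMETRIC CONTROL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the density of a path functional, governed by the backward fractional Feynman-Kac equation of order $\alpha\in(0,1)$, can be steered from a part of the phase space. The function $U$ defining the functional lies in $W^{2,\infty}$ and satisfies a sublevel set condition, as every nonconstant polynomial does. Suppose that the characteristics of the substantial derivative spend a uniformly positive time in some set. We prove that an $L^2$ control on any thickening of this set in the functional variable drives every $L^2$ initial state, at time $T$, exactly to every $H^2$ target satisfying the boundary condition. The geometric condition is necessary, up to the thickening, if $\alpha<1/2$ or if the control stops before $T$. For periodic strips it gives the minimal control time for all $\alpha$. In contrast, for smooth nonconstant $U$, the forward equation is not null controllable in $L^2$ at any time, even by $L^2$ controls acting everywhere.

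**Keywords.** exact controllability, fractional Feynman-Kac equation, fractional substantial derivative, geometric control condition, minimal time

**AMS subject classifications.** 93B05, 93B07, 35R11, 35H10

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded convex domain, let $\mathbb G$ be the real line or a circle $\mathbb R/\ell\mathbb Z$, and put $X=\Omega\times\mathbb G$. Throughout, $\alpha\in(0,1)$ and $U\in W^{2,\infty}(\Omega)$ is real valued. We study the controlled backward fractional Feynman-Kac equation

$$
\begin{cases}
\partial_tu+U(x)\partial_au-\mathcal D_t^{1-\alpha}\Delta u=\mathbf 1_{\mathcal O}\,q, & (x,a,t)\in X\times(0,T],\\
u=0, & x\in\partial\Omega,\\
u(\cdot,0)=u_0.
\end{cases}\tag{1.1}
$$

Here $\Delta$ acts on $x$, the control region $\mathcal O\subset X\times(0,T)$ is measurable, and

$$
\mathcal D_t^{1-\alpha}v(x,a,t)=\frac{\partial_t+U(x)\partial_a}{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}v\big(x,a-(t-s)U(x),s\big)\,ds \tag{1.2}
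$$

is the fractional substantial derivative [9]. Without control, (1.1) is the equation for the density in $a$ of the functional $\int_0^tU(x(s))\,ds$ of a subdiffusive path started at $x$ [4]. A Fourier transform in $a$ turns its left-hand side into the familiar form

$$
\partial_tu-D_t^{1-\alpha,x}\Delta u+\rho U(x)u,\qquad \rho=ik,\quad k\in\mathbb R. \tag{1.3}
$$

Exchanging the two noncommuting operators gives the forward equation

$$
\partial_tu+U(x)\partial_au-\Delta\mathcal D_t^{1-\alpha}u=q. \tag{1.4}
$$

Hao and Tian analyzed tracking-type optimal control problems and their discretization for the backward equation [11] and the forward equation [12]. As in the numerical analysis of [7, 19], the parameter $\rho$ is fixed there, so one value of the transform of the density is controlled. We ask which densities can be reached. This involves all $k$ at once, and a control region restricted in $a$ couples them.

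The known results for time-fractional diffusion suggest a negative answer. Approximate controllability holds [10], but the system cannot be brought to rest [15]; see [21] for negative results on the terminal state and [3] for a survey. For heat equations with smooth memory kernels, controllability can be restored by moving the control region [5], an idea used earlier for damped waves [17]. The closest work to ours is that of Wang, Zhang and Zuazua [20]. For analytic kernels they decompose the flow, isolate a wave-like part, and characterize a two-sided observability estimate by the time that each point spends in the moving region. Finally, for $\alpha=1$, (1.1) is a Kolmogorov equation. Its null controllability depends on the geometry [2, 6, 13], and in the hypoelliptic case every reachable state is smooth away from the control region.

We show that controllability of (1.1) is governed by the characteristics of $\partial_t+U\partial_a$. For $y=(x,a)\in X$ let

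$$
J_{\mathcal O}(y)=\{t\in(0,T):\ (x,\,a-tU(x),\,T-t)\in\mathcal O\}. \tag{1.5}
$$

Its measure is the time spent in $\mathcal O$ by the characteristic that ends at $y$. In analogy with [1] and [20], we say that $\mathcal O$ satisfies the *geometric control condition* if

$$
\operatorname*{ess\,inf}_{y\in X}|J_{\mathcal O}(y)|>0. \tag{1.6}
$$

For the positive result we assume that, for some $C,\nu>0$,

$$
|\{x\in\Omega:\ |U(x)-c|<\varepsilon\}|\le C\varepsilon^\nu\qquad\forall\,c\in\mathbb R,\ \varepsilon>0. \tag{1.7}
$$

This is the nondegeneracy condition of velocity averaging [14]. It holds if $\nabla U\neq0$ on $\bar\Omega$, as in both examples of [11], and if $U$ is nonconstant and analytic near $\bar\Omega$. Our results are the following.

- Under (1.7), equation (1.1) is exactly controllable from $L^2$ data to $H^2$ targets vanishing on $\partial\Omega\times\mathbb G$, whenever $\mathcal O$ contains all small $a$-translates of a set satisfying (1.6) (Theorem 4.3). If $\inf|U|>0$, this includes, for large $T$, fixed periodic strips of arbitrarily small width.
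- Null controllability fails if an open set of characteristics avoids $\mathcal O$. If $\alpha<1/2$, or if $\mathcal O$ stays away from $t=T$, null controllability implies (1.6) (Theorem 4.4).
- If $U$ is smooth and nonconstant on some ball, then (1.4) is never null controllable with $L^2$ data and controls (Theorem 5.1).

All statements concern the state at time $T$, so they do not conflict with [15]. To our knowledge, the controllability of these equations has not been studied before.

The plan of observing a wave-like part along characteristics comes from [20]. The decomposition there uses the spectral calculus of $\Delta$, which is unavailable here because $\Delta$ does not commute with the memory. Moreover, there is no diffusion in $a$, and the usual contour estimates have constants that grow with $|k|$. Our main tool is Theorem 3.3. It shows that, for large $|k|$, the adjoint state along characteristics is close to a fixed finite-dimensional space of functions of time, with an error that is small relative to the leading part itself.

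Section 2 constructs the solution operators, and Section 3 proves the decomposition. Section 4 treats sufficiency and necessity of the geometric condition, and Section 5 the forward equation. Examples are given in Section 6, and Section 7 concludes.

## 2. The controlled equation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|$ also for the operator norm. Let $H=L^2(X)$, $\langle s\rangle=(1+s^2)^{1/2}$, and $L=-\Delta$ with $D(L)=H^2(\Omega)\cap H_0^1(\Omega)$. Constants $C$ are independent of $k$ and of the data, unless a subscript says otherwise.

### 2.1. Solution representations

Put $\beta=\xi+ikU(x)$, $\beta_-=\inf_\Omega|\beta|$ and $\beta_+=\sup_\Omega|\beta|$.

**Lemma 2.1.** *If $\operatorname{Re}\xi>0$ or $|\operatorname{Im}\xi|>|k|\|U\|_\infty$, then $R=R_k(\xi)=(\beta^\alpha+L)^{-1}$ exists, is holomorphic in $\xi$, and satisfies*

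$$
\|R\|\le C\beta_-^{-\alpha},\qquad \|Rg\|\le C\beta_-^{-\alpha/2}\|g\|_{H^{-1}},\qquad \|Rg\|\le C(\beta_+/\beta_-)^\alpha\|L^{-1}g\|. \tag{2.1}
$$

*Proof.* The values of $\beta^\alpha$ and the positive half-axis lie in one sector of opening $\pi\alpha$. Hence the form of $\beta^\alpha+L$ at $v\in H_0^1(\Omega)$ has modulus at least $\cos(\pi\alpha/2)\big(\||\beta|^{\alpha/2}v\|^2+\|\nabla v\|^2\big)$. The Lax-Milgram lemma gives $R$ and the first two bounds. The third follows from $R=(I-R\beta^\alpha)L^{-1}$. ∎

On the line $\xi=1+i\lambda$ we have

$$
|\beta|=\langle\lambda+kU\rangle,\qquad \beta_+\le C\langle k\rangle\beta_-,\qquad \langle\lambda\rangle\le C\langle k\rangle\beta_-. \tag{2.2}
$$

For $|k|\le K$, let $M=K\|U\|_\infty+1$. Let $\Gamma_K$ consist of the segment $\frac12+i[-M,M]$ and the two rays leaving its endpoints in the directions $e^{\pm3\pi i/4}$. On and to the right of $\Gamma_K$, $|\beta|$ is comparable to $|\xi|$ with constants depending on $K$. As in [11], define

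$$
\big(F_k(t),\,E_k(t),\,W_k(t)\big)=\frac1{2\pi i}\int_{\Gamma_K}e^{\xi t}\big(R\beta^{\alpha-1},\ \beta^{\alpha-1}R,\ R\big)\,d\xi. \tag{2.3}
$$

These operators do not depend on $K$, and their Laplace transforms for $\operatorname{Re}\xi>\frac12$ are the three symbols. They are continuous in $k$ and holomorphic in $|\arg t|<\pi/4$. The ranges of $F_k(t)$ and $W_k(t)$ lie in $D(L)$, and $F_k(t)^*=E_{-k}(t)$. By (2.1), for $t>0$,

$$
\|W_k(t)\|\le C_K(1+t^{\alpha-1})e^{t/2},\qquad \|E_k(t)g\|\le C_K(1+t^{-\alpha})e^{t/2}\|L^{-1}g\|. \tag{2.4}
$$

Likewise, $\|E_k(t)g\|\le C_{K,D}\|L^{-1}g\|$ on each relatively compact subset $D$ of the sector.

Moving the contour to distance $1/t$ from the origin shows that $F_k(t)$ is bounded as $t\to0$. For $g\in D(L)$ we have $R\beta^{\alpha-1}g-\beta^{-1}g=-RL(\beta^{-1}g)=O(|\xi|^{-1-\alpha})$. By density, $F_k(t)g\to g$ as $t\to0$ for every $g\in L^2(\Omega)$.

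Let $\omega(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and $\partial^\alpha v=(\omega*v)'$. We call $v$ *regular* if it is continuous on $[0,T]$ and $C^1$ on $(0,T]$. For regular $v$,

$$
\partial^\alpha v(t)=\omega(t)v(t)+\int_0^t\big(v(t)-v(s)\big)|\omega'(t-s)|\,ds. \tag{2.5}
$$

Along the characteristics, $L$ becomes a quadratic polynomial in time:

$$
L_k(t):=e^{itkU}Le^{-itkU}=L+itk\,(2\nabla U\cdot\nabla+\Delta U)+t^2k^2|\nabla U|^2. \tag{2.6}
$$

The Laplace transform of $e^{-itkU}\omega$ is $\beta^{\alpha-1}$. It therefore follows from (2.3) that the regular function $v=e^{itkU}F_k(t)g$ satisfies

$$
\partial^\alpha v+L_k(t)v=\omega g,\qquad v(0)=g. \tag{2.7}
$$

We also use standard facts on the Mittag-Leffler function $M_\alpha$ [18]. For $c>0$, the function $f(t)=M_\alpha(-ct^\alpha)$ has Laplace transform $\xi^{\alpha-1}/(\xi^\alpha+c)$ and solves $\partial^\alpha f+cf=\omega$. Moreover,

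$$
0\le M_\alpha(-s)\le \frac C{1+s}\quad(s\ge0),\qquad M_\alpha(-s)=\frac1{\Gamma(1-\alpha)s}+O(s^{-2})\quad(s\to\infty). \tag{2.8}
$$

### 2.2. Stability and duality

The next lemma is a form of the fractional extremum principle [16].

**Lemma 2.2.** *(1) Let $f$ be real and regular, and let $\kappa(t)\ge0$. If $f(0)\le0$ and $\partial^\alpha f+\kappa f\le0$, then $f\le0$.*

*(2) Let $v$ be regular with values in $L^2(\Omega)$, and let $\partial^\alpha v+\mathcal L(t)v=h$ with nonnegative operators $\mathcal L(t)$. If $\|v(0)\|\le A$ and $\|h(t)\|\le A\omega(t)$, then $\|v(t)\|\le A$.*

*Proof.* At a positive maximum of $f$, (2.5) gives $\partial^\alpha f>0$, a contradiction. At a maximum of $\|v\|$ exceeding $A$, it gives $\operatorname{Re}(\partial^\alpha v,v)\ge\omega\|v\|^2>\|h\|\|v\|$, again a contradiction. ∎

By (2.7), $F_k(t)$ is a contraction for every real $k$, and hence so is $E_k(t)$. Letting them act on the coefficient of $e^{ika}$ defines contractions $F(t)$ and $E(t)$ on $H$. For $u_0\in H$ and $q\in L^2(0,T;H)$, the solution of (1.1) is

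$$
u(t)=F(t)u_0+\int_0^tF(t-s)(\mathbf 1_{\mathcal O}q)(s)\,ds. \tag{2.9}
$$

The solution of (1.4), with the same initial and boundary conditions, is defined in the same way with $E$.

We expand an adjoint datum $g\in H$ as $g=\int g_k(x)e^{-ika}\,dk$, where $dk$ is the Plancherel measure on the dual group of $\mathbb G$. The adjoint state along the characteristics is

$$
z(t,x,a):=(F(t)^*g)(x,a-tU(x))=\int e^{itkU}E_k(t)g_k\;e^{-ika}\,dk, \tag{2.10}
$$

and the observed quantity is

$$
\mathcal N_{\mathcal O}(g)^2:=\int_0^T\|\mathbf 1_{\mathcal O}(\cdot,s)F(T-s)^*g\|_H^2\,ds=\int_X\int_{J_{\mathcal O}(y)}|z(t,y)|^2\,dt\,dy. \tag{2.11}
$$

*Null controllability* means that for every $u_0\in H$ some $q\in L^2(0,T;H)$ gives $u(T)=0$. For bounded operators between Hilbert spaces, $\operatorname{Ran}A\subset\operatorname{Ran}B$ holds if and only if $\|A^*g\|\le C\|B^*g\|$ for all $g$ [8]. So null controllability of (1.1) is equivalent to

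$$
\|z(T)\|_H\le C\mathcal N_{\mathcal O}(g)\qquad\forall\,g\in H. \tag{2.12}
$$

## 3. Decomposition of the adjoint state

In this section we fix $k\in\mathbb R$ and $g\in L^2(\Omega)$, and set

$$
z(t)=e^{itkU}E_k(t)g,\qquad w(t)=e^{itkU}W_k(t)g,\qquad V(\lambda)=R_k(1+i\lambda)g.
$$

Write $\tilde f(\eta)=\int_0^\infty e^{-(1+i\eta)t}f(t)\,dt$. By (2.4) and Fubini's theorem, $\tilde w(\cdot,x)$ and $\tilde z(\cdot,x)$ are smooth for almost every $x$, and

$$
\tilde w(\eta,x)=V(\eta-kU(x),x),\qquad \tilde z(\eta,x)=(1+i\eta)^{\alpha-1}\tilde w(\eta,x). \tag{3.1}
$$

For an integer $N\ge3$, to be fixed below, define

$$
m_j=\int_0^\infty t^je^{-t}w(t)\,dt=(i\partial_\eta)^j\tilde w(0),\qquad \mu_k(g)^2=\sum_{j<N}\|m_j\|^2. \tag{3.2}
$$

### 3.1. Two preliminary estimates

Since (2.6) has degree two, three moments determine the datum. This is what prevents the leading part of $z$ from being too small.

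**Lemma 3.1.** *For all $\varphi\in D(L)$,*

$$
|(g,\varphi)|\le C\mu_k(g)\big(\|L\varphi\|+k^2\|\varphi\|\big). \tag{3.3}
$$

*In particular, $\|L^{-1}g\|\le C\langle k\rangle^2\mu_k(g)$.*

*Proof.* From (2.3) and $(\beta^\alpha+L)R=I$ we get $(\partial_t+ikU)E_k+LW_k=0$ for $t>0$. Hence $\frac d{dt}(z,\varphi)=-(w,L_k(t)\varphi)$. Also $(z(t),\varphi)=(g,F_{-k}(t)e^{-itkU}\varphi)\to(g,\varphi)$ as $t\to0$. Multiply by $e^{-t}$ and integrate. Since $\tilde z(0)=m_0$, we obtain

$$
(g,\varphi)=(m_0,\varphi+L\varphi)+\big(m_1,\,ik(2\nabla U\cdot\nabla\varphi+\varphi\Delta U)\big)+\big(m_2,\,k^2|\nabla U|^2\varphi\big).
$$

Now use $|k|\|\varphi\|_{H^1}\le C(\|L\varphi\|+k^2\|\varphi\|)$. ∎

Condition (1.7) enters only through the following lemma.

**Lemma 3.2.** *Under (1.7) there is $\sigma>0$ such that, for all $k,\lambda\in\mathbb R$ and $v\in H_0^1(\Omega)$,*

$$
\langle k\rangle^\sigma\|v\|^2\le C\big(\|\nabla v\|^2+\|\langle\lambda+kU\rangle^{\alpha/2}v\|^2\big). \tag{3.4}
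$$

*Proof.* We may assume $|k|\ge1$. The set $A=\{|\lambda+kU|<|k|^{1/2}\}$ has measure at most $C|k|^{-\nu/2}$. Choose $r>2$ with $H_0^1\subset L^r$. Then $\int_A|v|^2\le C|A|^{1-2/r}\|\nabla v\|^2$, while $\langle\lambda+kU\rangle^\alpha\ge|k|^{\alpha/2}$ outside $A$. Take $\sigma=\frac12\min\{\alpha,\nu(1-2/r)\}$. ∎

### 3.2. The decomposition

From now on, $N\ge3$ is fixed with $(2N-3)\sigma\ge16$.

**Theorem 3.3.** *Assume (1.7). There are $c_0,\dots,c_{N-1}\in L^2(\Omega)$, obtained from $m_0,\dots,m_{N-1}$ by an invertible matrix depending only on $\alpha$ and $N$, such that*

$$
\int_0^\infty t^{2N}e^{-2t}\Big\|z(t)-\sum_{j<N}c_jt^{-\alpha-j}\Big\|^2dt\le C\langle k\rangle^{-\sigma}\mu_k(g)^2. \tag{3.5}
$$

*In addition,*

$$
\sup_{t>0}t^Ne^{-t}\|z(t)\|\le C\mu_k(g). \tag{3.6}
$$

*Proof.* Write $\mu=\mu_k(g)$. For $0\le j\le N$ set

$$
A_j^2=\int_\Omega\int_{\mathbb R}\langle\eta\rangle^{\alpha-2(N-j)}|\partial_\eta^j\tilde w|^2\,d\eta\,dx,\qquad Y(x)^2=\int_{\mathbb R}|\partial_\eta^N\tilde w(\eta,x)|^2\,d\eta.
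$$

*Step 1: an energy estimate.* Differentiating $(\beta^\alpha+L)V=g$ gives, for $n\ge1$,

$$
(\beta^\alpha+L)\partial_\lambda^nV=-\sum_{j<n}\binom nj(\partial_\lambda^{n-j}\beta^\alpha)\,\partial_\lambda^jV,\qquad |\partial_\lambda^{n-j}\beta^\alpha|\le C|\beta|^{\alpha-(n-j)}. \tag{3.7}
$$

By induction, $\|\partial_\lambda^nV\|\le C_{k,n}\langle\lambda\rangle^{-\alpha-n}\|g\|$, so all $A_j$ are finite. Take $n=N$, test (3.7) with $\partial_\lambda^NV$, and take real parts. Since $\operatorname{Re}\beta^\alpha\ge\cos(\pi\alpha/2)|\beta|^\alpha$, Young's inequality and Lemma 3.2 give

$$
\||\beta|^{\alpha/2}\partial_\lambda^NV\|^2+\langle k\rangle^\sigma\|\partial_\lambda^NV\|^2\le C\sum_{j<N}\||\beta|^{\alpha/2-(N-j)}\partial_\lambda^jV\|^2.
$$

Integrate in $\lambda$ and substitute $\eta=\lambda+kU(x)$ for each $x$. By (3.1), this yields $A_N^2+\langle k\rangle^\sigma\|Y\|^2\le C\sum_{j<N}A_j^2$.

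On an interval $I$ we have, for $j<N$, the interpolation inequality

$$
|I|^j\|f^{(j)}\|_{L^2(I)}\le\varepsilon|I|^N\|f^{(N)}\|_{L^2(I)}+C_\varepsilon\|f\|_{L^2(I)}.
$$

Apply it on $[-1,1]$ and on the intervals $\pm[2^n,2^{n+1}]$, $n\ge0$, where $\langle\eta\rangle$ is comparable to $|I|$. Squaring, multiplying by $|I|^{\alpha-2N}$ and summing gives $A_j\le C\varepsilon A_N+C_\varepsilon A_0$. Therefore

$$
\sum_{j\le N}A_j^2+\langle k\rangle^\sigma\|Y\|^2\le CA_0^2. \tag{3.8}
$$

*Step 2: $A_0\le C\mu$.* Write $\tilde w=P+r$, where $P(\eta)=\sum_{j<N}(-i\eta)^jm_j/j!$ is the Taylor polynomial. Taylor's formula and the Cauchy-Schwarz inequality give

$$
|\partial_\eta^{N-n}r(\eta,x)|\le|\eta|^{n-1/2}Y(x),\qquad 1\le n\le N. \tag{3.9}
$$

Let $S=\langle k\rangle^{\sigma/2}$. The part of $A_0^2$ with $|\eta|\le S$ is at most

$$
C\mu^2\int_{\mathbb R}\langle\eta\rangle^{\alpha-2}d\eta+C\|Y\|^2\int_{-S}^S\langle\eta\rangle^{\alpha-1}d\eta\le C\mu^2+CS\|Y\|^2\le C\mu^2+C\langle k\rangle^{-\sigma/2}A_0^2,
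$$

where the last step uses (3.8). Next, (2.1), (2.2) and Lemma 3.1 give $\sup_\lambda\|V(\lambda)\|\le C\langle k\rangle^3\mu$. Using (2.2) again,

$$
\int_\Omega\int_{\mathbb R}\langle\eta\rangle^{-2}|\tilde w|^2\,d\eta\,dx\le C\langle k\rangle^2\int_{\mathbb R}\langle\lambda\rangle^{-2}\|V(\lambda)\|^2d\lambda\le C\langle k\rangle^8\mu^2. \tag{3.10}
$$

So the part of $A_0^2$ with $|\eta|>S$ is at most $CS^{3-2N}\langle k\rangle^8\mu^2\le C\mu^2$, by the choice of $N$. Altogether,

$$
A_0^2\le C\mu^2+C\langle k\rangle^{-\sigma/2}A_0^2.
$$

This proves $A_0\le C\mu$ for large $|k|$. For bounded $k$, the same bound follows directly from (3.10).

*Step 3: the leading part.* Write $P=\sum_{j<N}p_j(1+i\eta)^j$ and put $c_j=p_j/\Gamma(1-\alpha-j)$. The map $(m_j)\mapsto(c_j)$ is invertible because $\alpha$ is not an integer. The function $t^{N-\alpha-j}/\Gamma(1-\alpha-j)$ has the transform $(i\partial_\eta)^N(1+i\eta)^{\alpha-1+j}$. Hence, by (3.1), the transform of $t^N\big(z-\sum_jc_jt^{-\alpha-j}\big)$ is $(i\partial_\eta)^N[(1+i\eta)^{\alpha-1}r]$. By (3.9), its modulus is at most

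$$
C|\partial_\eta^N\tilde w|+C\langle\eta\rangle^{\alpha-3/2}Y(x).
$$

Plancherel's theorem bounds the left side of (3.5) by $C\|Y\|^2$. Now (3.5) follows from (3.8) and Step 2.

Finally, Leibniz's rule gives

$$
|\partial_\eta^N\tilde z|\le C\langle\eta\rangle^{\alpha/2-1}\sum_{j\le N}\langle\eta\rangle^{\alpha/2-(N-j)}|\partial_\eta^j\tilde w|.
$$

Since $\langle\eta\rangle^{\alpha/2-1}\in L^2(\mathbb R)$, we obtain $\int\|\partial_\eta^N\tilde z\|\,d\eta\le C\sum_jA_j\le C\mu$. Fourier inversion proves (3.6). ∎

## 4. Observability and controllability

We return to $g\in H$ and to the function $z$ of (2.10).

### 4.1. Sufficiency of the geometric condition

In this subsection (1.7) is assumed. Define

$$
|||g|||^2=\int\mu_k(g_k)^2\,dk,
$$

and let $\Pi_K$ be the Fourier projection onto $|k|\le K$. By (3.1), each $m_j$ is a fixed linear combination of the integrals $\int_0^\infty t^ne^{-t}z\,dt$ with $n\le j$. Thus

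$$
|||g|||\le C\int_0^\infty(1+t)^Ne^{-t}\|z(t)\|_H\,dt\le C\|g\|_H. \tag{4.1}
$$

**Lemma 4.1.** *Let $D\subset\mathbb C$ be a bounded domain containing a compact real interval $I$, and let $\theta,\varepsilon>0$. There is $C$ such that*

$$
\|f\|_{L^2(I)}^2\le\varepsilon\|f\|_{L^2(D)}^2+C\|f\|_{L^2(J)}^2
$$

*for all holomorphic $f\in L^2(D)$ and all measurable $J\subset I$ with $|J|\ge\theta$.*

*Proof.* Otherwise there are $f_n$ and $J_n$ with $\|f_n\|_{L^2(I)}=1$, $\|f_n\|^2_{L^2(D)}\le1/\varepsilon$ and $\|f_n\|_{L^2(J_n)}\to0$. By Montel's theorem, a subsequence converges uniformly on $I$ to a holomorphic $f\not\equiv0$. This $f$ has finitely many zeros in $I$, so $|f|\ge c>0$ on $I$ outside a set of measure $\theta/2$. This contradicts $\|f_n\|_{L^2(J_n)}\to0$. ∎

We say that a measurable set $\mathcal O$ satisfies (1.6) *with a margin* if there are $\delta>0$ and a measurable set $\mathcal O_0$ satisfying (1.6) such that

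$$
(x,a+h,t)\in\mathcal O\qquad\text{whenever }(x,a,t)\in\mathcal O_0,\ |h|\le\delta. \tag{4.2}
$$

**Lemma 4.2.** *If (1.7) holds and $\mathcal O$ satisfies (1.6) with a margin, then $|||g|||\le C\mathcal N_{\mathcal O}(g)$ for all $g\in H$.*

*Proof.* After removing a short final time interval from $\mathcal O_0$, we may assume that $J(y):=J_{\mathcal O_0}(y)\subset[\theta,T]$ and $|J(y)|\ge\theta$ almost everywhere, for some $\theta>0$. Write $\mathcal N_0=\mathcal N_{\mathcal O_0}$. By (3.6),

$$
\mathcal N_0(g)\le C|||g|||. \tag{4.3}
$$

*Step 1: observability up to low frequencies.* The functions $t^{-\alpha-j}$, $j<N$, are linearly independent, and all norms on their span are equivalent. Lemma 4.1 with small $\varepsilon$ therefore gives

$$
\sum_{j<N}|c_j|^2\le C\int_{J(y)}\Big|\sum_{j<N}c_jt^{-\alpha-j}\Big|^2dt\qquad\forall\,(c_j)\in\mathbb C^N, \tag{4.4}
$$

uniformly in $y$. Fourier synthesis of Theorem 3.3 yields $z(t,y)=\sum_jc_j(y)t^{-\alpha-j}+\varrho(t,y)$. Here $\sum_j\|c_j\|_H^2$ is comparable to $|||g|||^2$, and for $K\ge1$,

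$$
\|\varrho\|^2_{L^2(\theta,T;H)}\le C|||\Pi_Kg|||^2+CK^{-\sigma}|||g|||^2,
$$

with $C$ independent of $K$. Apply (4.4) at each $y$, integrate over $X$, and fix $K$ large enough to absorb the last term. We get

$$
|||g|||\le C\mathcal N_0(g)+C|||\Pi_Kg|||\qquad\forall\,g\in H. \tag{4.5}
$$

*Step 2: high frequencies.* We use translation invariance in $a$, in a quantitative version of the invariance argument of [1]. Let $\chi(s)=1-s^{-1}\sin s$, so that

$$
\tfrac17\min\{s^2,1\}\le\chi(s)\le\tfrac16s^2.
$$

For an integer $n\ge2K\delta$, put $h=\delta/n$ and define $g^{(n)}$ by $g^{(n)}_k=\chi(kh)^ng_k$. This is the convolution of $g$ in $a$ with a measure of total variation at most $2^n$, supported in $[-\delta,\delta]$. Since $F(t)^*$ commutes with translations in $a$, (4.2) gives $\mathcal N_0(g^{(n)})\le2^n\mathcal N_{\mathcal O}(g)$.

We have $\chi(kh)\ge4K^2h^2/7$ for $|k|>2K$, and $\chi(kh)\le K^2h^2/6$ for $|k|\le K$. Applying (4.5) to $g^{(n)}$ thus gives

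$$
|||(I-\Pi_{2K})g|||\le C_n\mathcal N_{\mathcal O}(g)+C(7/24)^n|||g|||, \tag{4.6}
$$

where $C$ does not depend on $n$.

*Step 3: low frequencies.* Suppose $g=\Pi_{2K}g$. By (2.4) and Lemma 3.1,

$$
\|z(t)\|_H\le C_K(1+t^{-\alpha})e^{t/2}|||g|||.
$$

The contributions of small and large $t$ to (4.1) can therefore be absorbed. So $|||g|||\le C\|z\|_{L^2(I;H)}$ for a fixed compact interval $I\subset(0,\infty)$ containing $[\theta,T]$.

Choose a domain $D\supset I$ that is relatively compact in $|\arg t|<\pi/4$. Then $z:D\to H$ is holomorphic and $\|z\|_{L^2(D;H)}\le C|||g|||$. By power series expansion, $z$ has a representative with $z(\cdot,y)$ holomorphic for almost every $y$. Apply Lemma 4.1 to $z(\cdot,y)$ and $J(y)$, integrate in $y$, and take $\varepsilon$ small. This proves

$$
|||\Pi_{2K}g|||\le C\mathcal N_0(\Pi_{2K}g)\qquad\forall\,g\in H. \tag{4.7}
$$

*Step 4: conclusion.* By (4.7) and (4.3),

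$$
|||g|||\le C\mathcal N_0(\Pi_{2K}g)+|||(I-\Pi_{2K})g|||\le C\mathcal N_0(g)+C|||(I-\Pi_{2K})g|||.
$$

Insert (4.6), use $\mathcal N_0\le\mathcal N_{\mathcal O}$, and choose $n$ large. ∎

Let $\mathcal H^2=\{v\in H^2(X):v=0\text{ on }\partial\Omega\times\mathbb G\}$. We can now state the main result.

**Theorem 4.3.** *Let $\alpha\in(0,1)$, let $U\in W^{2,\infty}(\Omega)$ satisfy (1.7), and let $\mathcal O$ satisfy the geometric control condition (1.6) with a margin. For every $u_0\in L^2(X)$ and $u_T\in\mathcal H^2$ there is $q\in L^2(\mathcal O)$ such that the solution of (1.1) satisfies*

$$
u(T)=u_T,\qquad \|q\|_{L^2(\mathcal O)}\le C\big(\|u_0\|_{L^2(X)}+\|u_T\|_{H^2(X)}\big).
$$

*In particular, (1.1) is null controllable at time $T$.*

*Proof.* Integrating (3.3) in $k$ gives $|(g,u_T)_H|\le C|||g|||\,\|u_T\|_{H^2(X)}$. By (3.6), $\|F(T)^*g\|_H=\|z(T)\|_H\le C|||g|||$. Lemma 4.2 then yields

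$$
|(g,u_T-F(T)u_0)_H|\le C\big(\|u_0\|_H+\|u_T\|_{H^2(X)}\big)\mathcal N_{\mathcal O}(g).
$$

By the Hahn-Banach and Riesz theorems, there is $q\in L^2(\mathcal O)$ with the stated bound such that

$$
(g,u_T-F(T)u_0)_H=\int_0^T\big(F(T-s)^*g,(\mathbf 1_{\mathcal O}q)(s)\big)_H\,ds\qquad\forall\,g\in H.
$$

By (2.9), this says $u(T)=u_T$. ∎

Theorem 4.3 also controls the small-penalty limit of terminal tracking. Under its hypotheses, let $q_\gamma$ minimize $\frac12\|u(T)-u_T\|_H^2+\frac\gamma2\|q\|^2_{L^2(\mathcal O)}$. Comparison with an exact control shows that $q_\gamma$ stays bounded as $\gamma\to0$, and that the terminal error is $O(\gamma^{1/2})$.

### 4.2. Necessity of the geometric condition

Condition (1.7) is not needed here.

**Theorem 4.4.** *Suppose that (1.1) is null controllable at time $T$ from a measurable set $\mathcal O$. Then $|J_{\mathcal O}|$ does not vanish almost everywhere on any nonempty open subset of $X$. If moreover $\alpha<1/2$, or $\mathcal O\subset X\times(0,T-\varepsilon)$ for some $\varepsilon>0$, then (1.6) holds.*

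*Proof.* Take $\phi\in C_c^\infty(X)$, $\varphi_n=e^{inx_1}\phi$ and $g_n=L\varphi_n$, and let $z_n$ be given by (2.10). For fixed $k$,

$$
\beta^{\alpha-1}RL=\beta^{\alpha-1}-\beta^{\alpha-1}R\beta^\alpha\quad\text{on }D(L).
$$

Since $R$ is compact, $e^{iTkU}E_k(T)L-\omega(T)I$ extends to a compact operator on $L^2(\Omega)$. The components $\varphi_{n,k}$ tend weakly to zero, so Fatou's lemma gives

$$
\liminf_{n\to\infty}\|z_n(T)\|_H\ge\omega(T)\|\phi\|_H. \tag{4.8}
$$

We claim that

$$
z_n(t)-n^2M_\alpha(-n^2t^\alpha)\varphi_n\to0\quad\text{in }L^2(0,T;H). \tag{4.9}
$$

Let $\xi=1+i\lambda$ and $d_n=\beta^\alpha/(\beta^\alpha+n^2)$. After multiplication by $e^{-itkU}$, the $k$th component of the difference in (4.9) has the Laplace transform

$$
\beta^{\alpha-1}\big(RL\varphi_{n,k}-(1-d_n)\varphi_{n,k}\big)=\beta^{\alpha-1}R\,r_n.
$$

Here, because $\beta^\alpha(1-d_n)=n^2d_n$,

$$
r_n=(L-n^2)(d_n\varphi_{n,k})=-e^{inx_1}(2in\partial_{x_1}+\Delta)(d_n\phi_k).
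$$

Writing $ine^{inx_1}=\partial_{x_1}e^{inx_1}$, we see that $\|r_n\|_{H^{-1}}\le C\|d_n\phi_k\|_{H^2}$. By (2.1) and (2.2),

$$
\|\beta^{\alpha-1}Rr_n\|\le C\langle k\rangle\langle\lambda\rangle^{\alpha/2-1}\|d_n\|_{W^{2,\infty}}\|\phi_k\|_{H^2}.
$$

As a function of $\beta$ in the right half-plane, $d_n$ is holomorphic, bounded by one, and tends to zero locally uniformly. By Cauchy's estimates, $\|d_n\|_{W^{2,\infty}(\Omega)}$ is at most $C\langle k\rangle^2$ and tends to zero for fixed $(\lambda,k)$. Since $\|\phi_k\|_{H^2}$ decays rapidly in $k$, dominated convergence and Plancherel's theorem prove (4.9).

Insert (4.8) and (4.9) in (2.12) and use (2.8). We obtain

$$
\int_X|\phi|^2\,dy\le C\int_X|\phi|^2\,\Theta\,dy,\qquad \Theta(y)=\int_{J_{\mathcal O}(y)}t^{-2\alpha}dt,
$$

with $C$ independent of $\phi$. This proves the first assertion.

Under the additional hypotheses we have $\Theta\le C|J_{\mathcal O}|^{1-2\alpha}$ or $\Theta\le\varepsilon^{-2\alpha}|J_{\mathcal O}|$, respectively. Then $\Theta$ is bounded, so the inequality extends to all $\phi\in H$. Hence $\Theta\ge1/C$ almost everywhere, and (1.6) follows. ∎

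## 5. The forward equation

For (1.4), the adjoint state is propagated by $F_k$ instead of $E_k$. We construct an adjoint state whose oscillation in $x$ is undone by the transport just after time $T$, as in the Orr mechanism for shear flows. It is small on most of $(0,T)$ and grows sharply near $T$.

**Theorem 5.1.** *Let $\alpha\in(0,1)$, and let $U\in W^{2,\infty}(\Omega)$ be $C^\infty$ and nonconstant on some ball. For every $T>0$ there is $u_0\in L^2(X)$ such that no $q\in L^2(X\times(0,T))$ drives the solution of (1.4) to $u(T)=0$.*

*Proof.* By the duality in Section 2.2 and continuity in $k$, null controllability would imply

$$
\|F_k(T)g\|\le C\|F_k(\cdot)g\|_{L^2(0,T;L^2(\Omega))} \tag{5.1}
$$

for all $g\in L^2(\Omega)$ and all $k$ in the dual group. We disprove this as $k\to+\infty$.

Choose a ball $B\Subset\Omega$ on whose closure $U$ is smooth and $0<c_0\le|\nabla U|^2\le C_0$. Choose $\phi\in C_c^\infty(B)$ with $\phi\ge0$ and $\phi\neq0$. Put

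$$
T'=T+k^{-1/2},\qquad p(t)=k(T'-t)\ge k^{1/2},\qquad v(t)=e^{-ip(t)U}F_k(t)\big(e^{ikT'U}\phi\big).
$$

By (2.6) and (2.7),

$$
\partial^\alpha v+\kappa v+\mathcal Bv=\omega\phi,\qquad v(0)=\phi,
$$

where $\kappa=p^2|\nabla U|^2$ and $\mathcal B=L-ip(2\nabla U\cdot\nabla+\Delta U)$. The operator $\kappa+\mathcal B=L_k(t-T')$ is nonnegative.

*Step 1: a barrier.* Let $\theta=c_0T^2/8$ and

$$
f(t)=M_\alpha(-\theta k^2t^\alpha),\qquad h(t)=\Big(\frac{T'}{T'-t}\Big)^2,\qquad b=hf.
$$

Then $b(0)=1$ and $\frac{c_0}2p^2b\ge4\theta k^2f$. Since $h$ increases and $f\ge0$, (2.5) gives $\partial^\alpha b\ge h\,\partial^\alpha f=h(\omega-\theta k^2f)$. On $(0,T/2]$ we have $1\le h\le4$. On $[T/2,T]$ we have $h\le Ck$ and, by (2.8), $\theta k^2f=\omega+O(k^{-2})$. In both cases $\partial^\alpha b+\frac{c_0}2p^2b\ge\omega$ for large $k$. Hence

$$
\partial^\alpha b+\kappa b\ge\omega+\tfrac{c_0}2p^2b\qquad\text{for }x\in B.
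$$

By Lemma 2.2(1), applied to real and imaginary parts, every regular scalar function $\zeta$ satisfies

$$
|\zeta(0)|\le A,\quad|\partial^\alpha\zeta+\kappa\zeta|\le A(\omega+p^2b)\quad\Longrightarrow\quad|\zeta|\le CAb. \tag{5.2}
$$

By (2.8), $b\le C\min\{1,k^{-2}t^{-\alpha}\}$ on $(0,T/2]$ and $b\le Cp^{-2}$ on $[T/2,T]$. Thus $kb\le Ct^{-\alpha/2}$, and $kb(t)\to0$ for each $t\in(0,T)$. Consequently

$$
b\le C,\qquad kb(T)\le C,\qquad k\|b\|_{L^2(0,T)}\to0. \tag{5.3}
$$

*Step 2: an approximate solution.* For each $x$, solve the scalar equations

$$
\partial^\alpha v_0+\kappa v_0=\omega\phi,\quad v_0(0)=\phi;\qquad \partial^\alpha v_{j+1}+\kappa v_{j+1}=-\mathcal Bv_j,\quad v_{j+1}(0)=0.
$$

Their coefficients are polynomials in $t$. Picard iteration therefore gives solutions that are everywhere convergent power series in $t$ and $t^\alpha$, together with all their $x$-derivatives. They are regular and supported in $\operatorname{supp}\phi$.

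We claim that $|\partial_x^\gamma v_j|\le C_{j,\gamma}k^{-j/2}b$. This follows from (5.2) by differentiating the equations in $x$ and using induction on $j$ and $|\gamma|$. Indeed, the derivatives of $\kappa$ are $O(p^2)$, and

$$
|\partial_x^\gamma\mathcal Bv_j|\le Cp\,k^{-j/2}b\le Ck^{-(j+1)/2}p^2b.
$$

The sum $v_0+\dots+v_6$ solves the equation for $v$ up to the residual $\mathcal Bv_6=O(pk^{-3}b)=O(k^{-2})$. Since $\omega\ge\omega(T)$, Lemma 2.2(2) gives

$$
\|v(t)-v_0(t)\|\le Ck^{-1/2}b(t)+Ck^{-2}.
$$

Together with (5.3), this shows that

$$
k\|v\|_{L^2(0,T;L^2(\Omega))}\to0,\qquad k\|v(T)-v_0(T)\|\to0. \tag{5.4}
$$

*Step 3: a lower bound.* Take a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,-1]$ and $\psi(0)=1$. Let $\zeta(t)=k^{-1}\psi(k^{1/2}(t-T))$. For large $k$ we have $\zeta(0)=0$, $|\zeta'|\le C$ and $\kappa\zeta\le4C_0$ on $[0,T]$. Hence $\partial^\alpha\zeta+\kappa\zeta\le C_1\omega$, with $C_1$ independent of $k$. Lemma 2.2(1), applied to $\phi\zeta-C_1v_0$, gives $kv_0(T)\ge\phi/C_1$. With (5.4), this contradicts (5.1). ∎

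## 6. Examples

In this section $U$ satisfies (1.7), and the control regions do not move.

**Example 1 (minimal time for a strip).** Let $\mathbb G=\mathbb R/\ell\mathbb Z$ and $\mathcal O=\Omega\times(0,\varepsilon)\times(0,T)$, where $0<\varepsilon<\ell$. Put

$$
T_*=\frac{\ell-\varepsilon}{\inf_\Omega|U|}\in(0,\infty].
$$

*The conclusion of Theorem 4.3 holds for $T>T_*$, and null controllability fails for $T<T_*$.*

For $T>T_*$, choose $\delta<\varepsilon/2$ with $T\inf|U|>\ell-\varepsilon+2\delta$. Every characteristic then travels a fixed positive length inside $\delta<a<\varepsilon-\delta$, at speed at most $\|U\|_\infty$. So (1.6) holds with a margin. For $T<T_*$, the characteristics that stay in $\varepsilon<a<\ell$ during $[0,T]$ form a nonempty open set, and Theorem 4.4 applies. The same argument covers periodic strips on $\mathbb G=\mathbb R$. The minimal time depends neither on $\alpha$ nor on $d$.

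**Example 2 (one window on the line).** Let $\mathbb G=\mathbb R$, $\inf U>0$, $0<\varepsilon<\ell$ and $T>(\ell-\varepsilon)/\inf U$. *For all $u_0\in H$ and $u_T\in\mathcal H^2$, some $L^2$ control supported in $0<a<\varepsilon$ gives $u(T)=u_T$ on $\Omega\times(\varepsilon,\ell)$.*

We first check finite speed of propagation in $a$. After shifting the contour to the right, (2.3) with $\beta=\xi+\rho U$ defines an operator $F^\rho(t)$ that is entire in $\rho$. As in (2.7), $u=F^\rho(t)g$ satisfies

$$
\omega u+\int_0^t\big(u(t)-e^{-(t-s)\rho U}u(s)\big)|\omega'(t-s)|\,ds+Lu=\omega e^{-t\rho U}g.
$$

If $\operatorname{Re}(\rho U)\ge0$, the proof of Lemma 2.2(2) gives $\|F^\rho(t)\|\le1$. Adding a constant $c$ to $U$ multiplies $F^\rho(t)$ by $e^{-t\rho c}$. Therefore $\|F^\rho(t)\|\le e^{t|\operatorname{Re}\rho|\|U\|_\infty}$ for all $\rho$. By the Paley-Wiener theorem, $F(t)$ enlarges supports in $a$ by at most $t\|U\|_\infty$.

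Now take $\delta>0$ with $5\delta<\varepsilon$ and $7\delta<T\inf U-(\ell-\varepsilon)$. Add to the window the set

$$
\mathcal O'=\Omega\times\{a:\operatorname{dist}(a,[\varepsilon,\ell])>\delta\}\times\big(T-\delta/\|U\|_\infty,\,T\big).
$$

A characteristic ending within $3\delta$ of $[\varepsilon,\ell]$ crosses the interval $(\varepsilon-4\delta,\varepsilon-3\delta)$. Any other one stays at distance more than $2\delta$ from $[\varepsilon,\ell]$ during the last $\delta/\|U\|_\infty$ units of time. So the union satisfies (1.6) with a margin, and Theorem 4.3 provides a control. By finite speed of propagation, its part in $\mathcal O'$ does not affect $u(T)$ on $\Omega\times(\varepsilon,\ell)$ and can be discarded.

## 7. Conclusion

For $U\in W^{2,\infty}$ satisfying (1.7), the backward fractional Feynman-Kac equation is exactly controllable to $\mathcal H^2$ targets under the geometric control condition with a margin. The mechanism is that the memory is carried along the characteristics, which sweep through a fixed control region. For smooth nonconstant $U$, the forward equation is not null controllable in $L^2$ even from the whole phase space, so the order of $\Delta$ and $\mathcal D_t^{1-\alpha}$ decides controllability.

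Three questions remain open: whether the margin in (4.2) can be removed, how much regularity in $a$ the target really needs, and whether Theorem 4.3 extends to discontinuous $U$, such as the indicator functions that define occupation times.
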